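# Sampling from the spectrum of a mean operator: noncommutativity costs at most a polylogarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for the eigenvalues or the intrinsic dimension of an operator are usually derived from a norm bound on a sample mean. This leaves open how much the sample reveals about the spectrum. We answer that question, up to a polylogarithmic factor, for i.i.d. positive operators of trace at most one on a separable Hilbert space. Regard the eigenvalues of their mean as the probabilities of a discrete distribution. We show that $m(\log m/\varepsilon)^{O(1)}$ operators suffice to generate the unlabeled counts of a Poisson number of draws, of mean $m$, from that distribution, within total variation distance $\varepsilon$. The procedure knows neither the eigenvectors nor the law of the data. Hence every test, estimator and confidence set for a label-invariant property of a discrete distribution transfers to operators, at every spectrum and with no continuity assumption. For unit-trace matrices, diagonal laws are therefore the hardest case of every spectral decision problem, up to this factor. When $m$ is at most a small multiple of $\varepsilon$ divided by the largest eigenvalue, $O(m/\varepsilon^2)$ operators suffice.

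## 1 Introduction

Many questions about a covariance or kernel operator concern only its eigenvalues. Examples are the intrinsic dimension, the eigengaps, and the best reconstruction error of kernel principal component analysis (PCA). Martinez-Taboada and Ramdas [1] give empirical confidence bounds for such quantities by controlling operator-norm errors and applying perturbation theory.

When the observations are coordinate projections $e_Je_J^*$, these are questions about the distribution of the index $J$, up to relabeling. That case is well understood, and its optimal procedures often use far fewer samples than are needed to estimate the distribution. General observations do not commute and do not reveal the eigenbasis of their mean, so there are no indices to count.

Matrix concentration inequalities say that the sample mean behaves roughly no worse than in the commutative case. We prove the corresponding statement for *every statistical procedure concerning the spectrum*. For i.i.d. positive operators of trace at most one, with mean $C$, the results are as follows.

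- One procedure converts $m(\log m/\varepsilon)^{O(1)}$ operators into the unlabeled counts of $\mathrm{Poi}(m)$ draws from the spectrum of $C$, up to total variation $\varepsilon$ (Theorem 4.1). The bound involves no dimension.
- If $m\|C\|$ is at most a small multiple of $\varepsilon$, the logarithms disappear (Theorem 4.2).
- Confidence sets transfer with their whole distribution, at each spectrum. For unit-trace matrices, every spectral decision problem has the sample complexity of its discrete version, up to a polylogarithmic factor and a slack $\varepsilon$ in the error probability (Section 5).

Estimating the eigenvalues and then resampling does not achieve this. Up to logarithms, a spectrum can have $m^{1/3}$ eigenvalues that $m$ draws resolve separately. With $Km$ samples, each of them contributes a squared Hellinger error of order $1/K$, and these errors add. Our construction instead makes the errors in different parts of the spectrum independent, and cancels each of them in expectation to high order.

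## 2 Related work

**Operator concentration.** Intrinsic-dimension Bernstein inequalities appear in [2, 3, 4], and empirical Bernstein inequalities for matrices and operators in [5, 1]. Sharper comparisons with Gaussian matrices are given in [6, 7]. These results describe the sample mean. They do not compare statistical experiments.

**Spectrum estimation.** Kong and Valiant [8] estimate covariance spectra from a sublinear number of samples, for linear images of vectors with independent entries. The traces of the ordered products used below are generating functions for their increasing-cycle statistics. Grouping eigenvalues by a pilot estimate appears in quantum spectrum estimation [9]. There one receives copies of a quantum state, and the problem is polynomially harder than its discrete version [10]. We know of no earlier reduction covering arbitrary spectral decision problems.

**Label-invariant inference.** Inference from unlabeled counts is developed in [11, 12, 13, 14, 15]. Windows of equal width on the square-root scale come from local moment matching [13]. The expansion in Appendix A.4 follows an idea of Han and Niles-Weed [16] for permutation mixtures, and Lemma B.3 is a version of the Poisson approximation of Roos [17]. We also borrow bias removal by Taylor expansion with independent copies [18], and the truncation of signed kernels in reductions between models [19].

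## 3 Background

### 3.1 Operators and profiles

Let $\mathbb H$ be a separable Hilbert space, complexified if necessary. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\preceq$ for the Loewner order.

**Assumption 3.1.** The operators $X_1,\dots,X_n$ on $\mathbb H$ are i.i.d., with $X_i\succeq0$ and $\operatorname{tr}X_i\le1$ almost surely.

Let $C=\mathbb EX_1$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For independent counts $Z_j\sim\mathrm{Poi}(m\lambda_j)$, the *profile* is the multiset of the nonzero $Z_j$. We denote its law by $\Pi_m(\lambda)$.

### 3.2 Two cited results

**Theorem 3.2** (Operator Bernstein inequality; [4], [1, Corollary 4.2]). *Let $Y_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le\beta$, and let $V=\sum_i\mathbb EY_i^2$ be trace-class. If $\sigma^2\ge\|V\|$, then*
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge r\Big)\le2\Big(\frac{\operatorname{tr}V}{\sigma^2}\vee1\Big)\exp\Big(-\frac{r^2}{2\sigma^2+2\beta r/3}\Big).$$

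**Theorem 3.3** (Last and Penrose [20]). *Let $F$ be a square-integrable function of a Poisson process with intensity $\gamma$, and let $D_zF$ be the change in $F$ when a point is added at $z$. Then*
$$\operatorname{Var}F=\sum_{r\ge1}\frac1{r!}\int|\mathbb ED_{z_1}\cdots D_{z_r}F|^2\,d\gamma^r.$$

## 4 Simulation theorems

A *simulator* is a randomized map from $(X_1,\dots,X_n)$ to profiles. It may depend on $m$ and $\varepsilon$, but not on the law of the data.

### 4.1 The main theorem

**Theorem 4.1** (Sampling from the spectrum). *There is a universal constant $\kappa$ with the following property. For $m\ge3$, $\varepsilon\in(0,1/2]$ and*
$$n\ge m\Big(\frac{\log m}{\varepsilon}\Big)^{\kappa},$$
*there is a simulator whose output law is within total variation distance $\varepsilon$ of $\Pi_m(\lambda)$, for every law satisfying Assumption 3.1.*

The proof occupies Appendices A.1–A.7 and has four steps.

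1. A pilot sample cuts the spectrum into narrow windows. Where no gap is available, nearby eigenvalues are shared fractionally between two windows.
2. Each further observation is sent to at most one window. Every window obtains its own unbiased estimate of the whole operator, accurate in a norm adapted to that window.
3. Each window forms a nearly unbiased signed estimate of the law of its counts. The negative part is negligible, so we can sample from it.
4. The smallest eigenvalues, which may be infinite in number, are handled by ordered operator products and a Poisson approximation.

### 4.2 Below the intrinsic dimension

For unit trace, the intrinsic dimension of $C$ is $1/\|C\|$. Below that sample size, the overhead does not grow with $m$. The proof is in Appendix A.8.

**Theorem 4.2.** *There is a universal constant $\kappa$ such that, for $m\ge3$, $\varepsilon\in(0,1/2]$ and $n\ge\kappa m/\varepsilon^2$, some simulator is within total variation distance $\varepsilon$ of $\Pi_m(\lambda)$ for every law satisfying Assumption 3.1 and $m\|C\|\le\varepsilon/\kappa$.*

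## 5 Applications

**Confidence sets.** Applying a procedure to the simulated profile gives the following consequence of Theorem 4.1.

**Corollary 5.1.** *Let $\theta(\lambda)$ be any function of the spectrum, and let $\mathcal C$ be a $(1-\delta)$-confidence set for it based on $\Pi_m(\lambda)$. Under the conditions of Theorem 4.1, there is a $(1-\delta-\varepsilon)$-confidence set based on $X_1,\dots,X_n$. At every law, its distribution is within total variation distance $\varepsilon$ of that of $\mathcal C$ at the same spectrum.*

For a kernel with $k(x,x)\le1$ and feature map $\phi$, take $X_i=\phi(x_i)\otimes\phi(x_i)$. The corollary then covers eigengaps and optimal reconstruction errors in kernel PCA.

For i.i.d. self-adjoint $Y_i$ with $\operatorname{tr}Y_i^2\le B$ and variance $\Sigma$, use the pairing of [1]. The operators $X_i=(Y_{2i-1}-Y_{2i})^2/(4B)$ satisfy Assumption 3.1 with $C=\Sigma/(2B)$. So the corollary also covers the intrinsic dimension $\operatorname{tr}\Sigma/\|\Sigma\|$.

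**Sample complexity.** Fix $d<\infty$, a set $\Theta$ of sorted probability vectors of length $d$, and a measurable set of acceptable answers for each $\lambda\in\Theta$. Let $m^*(\delta)$ be the least number of draws from which an acceptable answer can be found with probability at least $1-\delta$, for every distribution whose sorted probabilities lie in $\Theta$. Define $n^*(\delta)$ likewise for i.i.d. positive unit-trace $d\times d$ matrices whose mean has spectrum in $\Theta$.

**Corollary 5.2.** *There is a universal $\kappa'$ such that, for $\varepsilon\in(0,1/2]$ and $m=m^*(\delta)\vee3$,*
$$m^*(\delta)\le n^*(\delta),\qquad n^*(\delta+\varepsilon)\le m\Big(\frac{\log m}{\varepsilon}\Big)^{\kappa'}.$$

*Proof.* For the first inequality, encode a draw $J$ as $e_Je_J^*$. For the second, simulate $\Pi_{8m/\varepsilon}(\lambda)$ with error $\varepsilon/2$. By Chebyshev's inequality, this profile contains at least $m$ draws except with probability $\varepsilon/2$. Give its blocks distinct uniformly random labels in $\{1,\dots,d\}$, shuffle the draws, and keep the first $m^*(\delta)$. The result is an i.i.d. sample from a random relabeling of $\lambda$. ∎

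For example, testing $C=I/d$ against $\|C-I/d\|_1\ge\alpha$, for $\alpha\le1/2$, takes $\sqrt d/\alpha^2$ samples up to logarithms, by [11, 14]. Estimating $\operatorname{tr}C^k$ within a constant factor, for a fixed integer $k\ge2$, takes $d^{1-1/k}$ samples up to logarithms, by [15].

**Exact simulation is impossible.** In infinite dimension, no fixed $n$ allows even three draws from a unit-trace spectrum to be simulated exactly. Otherwise, with $n\ge3$, the probability of reporting three equal draws would be a nonnegative unbiased estimator of $\operatorname{tr}C^3$. Put weights $p_i$ on rank-one projections $V_1,\dots,V_n$ and compare coefficients of $p_1\cdots p_n$. This gives $\sum_{i,j,k\text{ distinct}}\operatorname{tr}(V_iV_jV_k)\ge0$. But the sum equals $-3/4$ when three of the vectors meet at $120^\circ$ and all other pairs are orthogonal.

## 6 Conclusion

For i.i.d. positive operators of bounded trace, the sample contains the information in direct draws from the spectrum, up to a polylogarithmic loss in sample size. The exponent in Theorem 4.1 is large, and we make no claim about running time. We do not know whether a constant overhead suffices outside the regime of Theorem 4.2.

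## A Proofs

### A.1 Conventions and the pilot

Put $L=\lceil(\log m)^2+L_0/\varepsilon\rceil$ and $K=L^{\kappa_0}$. Here $\kappa_0$ and then $L_0$ are chosen as large universal constants. A quantity is called

- *small* if it is at most $L^cK^{-c'}$, with universal $c,c'>0$ that do not depend on $\kappa_0$;
- *polynomial* if it is at most $(mK)^{O(1)}$;
- *negligible* if it is $O(e^{-cL})$ for a universal $c>0$.

We will require finitely many small quantities to lie below fixed powers of $1/L$, and this determines $\kappa_0$. Since $\log m\le\sqrt L$, a negligible quantity times a polynomial one is negligible.

Fix an orthonormal basis $(e_k)$. Replace each observation $X$ by the unit vector in the direction of $X^{1/2}e_k$ with probability $\|X^{1/2}e_k\|^2$, and discard it with the remaining probability. Applied to $\mathrm{Poi}(Km)$ observations, this gives a *batch*: a Poisson process of unit vectors with intensity $K\nu$, where
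$$\int vv^*\,d\nu(v)=A:=mC.$$
We use at most $2L^2$ independent batches. They require at most $4L^2Km$ observations, outside an event of negligible probability. Whenever a step below is undefined, the simulator returns the empty profile.

Let $x_j=m\lambda_j$. From the first batch form the pilot $\Lambda=K^{-1}\sum vv^*$, with eigenvalues $y_1\ge y_2\ge\cdots$. Set
$$u_b=L^{-1}+bL^{-5},\qquad t_b=u_b^2,\qquad I_b=\{x:|\sqrt x-u_b|\le2L^{-5}\},$$
for $0\le b\le b_*$, where $b_*$ is the first index with $u_b\ge2\sqrt m$. Define
$$M_b=|\Lambda-t_b|+u_b,\qquad B_b=M_b^{-1/2}(A-\Lambda)M_b^{-1/2}.$$

**Lemma A.1.** *Outside an event of negligible probability, $\operatorname{tr}\Lambda\le2m$, and both $\sup_j|\sqrt{x_j}-\sqrt{y_j}|$ and $\max_b\|B_b\|$ are small.*

*Proof.* The first claim is a Poisson tail bound. Apply Lemma B.1 to $(A+t_b)^{-1/2}\Lambda(A+t_b)^{-1/2}$. With $\eta=2\sqrt{L/K}$, it gives
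$$\pm(\Lambda-A)\preceq\eta(A+t_b)/u_b\quad\text{for all }b.$$
By the min–max principle, $|x_j-y_j|\le\eta(x_j+t_b)/u_b$. Taking $b=0$ if $x_j\le t_0$, and $t_b\in[x_j/2,x_j]$ otherwise, proves the second claim.

As $\eta/u_b\le1/2$, we also have $A+t_b\preceq2(\Lambda+t_b)$. Since $(\Lambda+t_b)/u_b\preceq LM_b$, it follows that $\|B_b\|\le2\eta L$. ∎

From now on we condition on a pilot with these properties.

### A.2 Cutting the spectrum

For each $b$ we choose an index set $S_b$ and a cutoff $\chi_b$ with values in $[0,1]$, equal to $0$ below the cut and $1$ above it. Let
$$n_i=\#\{j:|\sqrt{y_j}-u_b|\le iL^{-7}\}.$$
The intervals in the following two cases are on the scale $\sqrt x$.

*Sparse cut: $n_1<L^2$.* Some interval of length $L^{-9}$, within $L^{-7}$ of $u_b$, contains no $\sqrt{y_j}$. Let $\chi_b$ rise from $0$ to $1$ on its middle third, and put $S_b=\emptyset$.

*Dense cut: $n_1\ge L^2$.* Since $n_{L+1}$ is polynomial, some $i\le L$ satisfies $n_{i+1}\le2n_i$. Let $S_b$ be the set counted by $n_{i+1}$. Consider the two intervals where $|\sqrt x-u_b|$ lies between $iL^{-7}$ and $(i+1)L^{-7}$. Let $\chi_b$ rise by $1/2$ on the middle third of each.

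Each rise is a multiple of the distribution function, in $x$, of a sum of $L+3$ equal uniform variables. On an interval of length $\ell$, its $k$th derivative is at most $(2(L+3)/\ell)^k$ for $k\le L+2$.

For $b=0$ we use slightly different rises. Put $T=L^{27}$ and $\Delta=L^{-12}$. For $a\le1/2$ with $Ta$ a positive integer, let
$$\omega_a(x)=\mathbb P(\mathrm{Poi}(Tx)<Ta).$$
Then $|\omega_a^{(k)}|\le(2T)^k$. By the Chernoff bound, $\omega_a(x)$ is within $e^{-L^3/2}$ of $\mathbf 1\{x<a\}$ when $|x-a|\ge\Delta$. On each rise interval use $(1-\omega_a)\vartheta_1+\omega_a\vartheta_2$, where $a$ is nearest to the midpoint and $\vartheta_1,\vartheta_2$ are ordinary rises on its first and last thirds. Thus $1-\chi_0$ differs negligibly from an average of one or two functions $\omega_a$.

Lemma A.1 shows that $\chi_b(x_j)=\chi_b(y_j)\in\{0,1\}$ for $j\notin S_b$. For at least half of $S_b$, both values equal $1/2$. Define
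$$\theta_b=\Big\lfloor\sum_{j\in S_b}\chi_b(y_j)\Big\rfloor-\sum_{j\in S_b}\chi_b(x_j),$$
$$\sigma_b^+=\sum_{j\in S_b}\chi_b(x_j)\delta_{x_j}+\theta_b\delta_{t_b},\qquad\sigma_b^-=\sum_{j\in S_b}\delta_{x_j}-\sigma_b^+.$$
At a sparse cut these all vanish. At a dense cut, Lemma A.1 gives $|\theta_b|\le|S_b|/10$. Hence each $\sigma_b^\pm$ has a known integer mass of at least $|S_b|/5\ge L$, and total variation at most twice its mass.

The remaining indices form sets $J_{-1},J_0,\dots,J_{b_*-1}$, where $J_{-1}$ lies below cut $0$ and $J_b$ lies between cuts $b$ and $b+1$. For $0\le b<b_*$, window $b$ is assigned the signed measure
$$\mu_b=\sigma_b^++\sum_{j\in J_b}\delta_{x_j}+\sigma_{b+1}^-.$$
It is supported in $I_b$. Its mass $N_b$ is a known integer, and
$$|S_b|+|J_b|+|S_{b+1}|\le5N_b.\tag{1}$$

For a polynomial $p$, the definitions give
$$\int p\,d\mu_b=\text{a known number}+\sum_j\big(g(x_j)-g(y_j)\big),\tag{2}$$
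where $g=(p-p(t_b))\chi_b-(p-p(t_{b+1}))\chi_{b+1}$. The derivative $g'$ vanishes below the first rise of $\chi_b$ and above the last rise of $\chi_{b+1}$.

### A.3 Independent local estimates

**Lemma A.2.** *Let $h=L^{-30}u_b$. Let $g$ be real, with $g'$ supported in an interval $I\subset I_b$ and $|g^{(k)}|\le h^{-k}$ for $1\le k\le L+2$. Let $N^+$ count the $y_j$ within distance $h$ of $I$.*

*From $L$ batches one can construct a polynomially bounded estimate of $\sum_j(g(x_j)-g(y_j))$ with negligible bias. Outside an event of negligible probability, its error is at most a small multiple of $\sqrt{N^+}$, plus a negligible amount. The same batches serve all $b$ and $g$, and the families of estimates for different $b$ are independent.*

*Proof.* **Routing.** Send each vector $v$ to window $b$ with probability
$$\pi_b(v)=L^{-6}u_b\langle v,M_b^{-1}v\rangle.$$
We have $u_bM_b^{-1}\preceq(1+|\sqrt\Lambda-u_b|)^{-1}$, and the sum of these operators over $b$ has norm $O(L^5\log m)$. So $\sum_b\pi_b(v)\le1$. By Poisson thinning, the windows receive independent processes.

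Fix $b$ and drop it from the notation. From the vectors received in one batch, form
$$Y=\sum_v\frac{M^{-1/2}vv^*M^{-1/2}}{K\pi(v)}.$$
Each summand has norm $L^6/(Ku)$. The mean $\mathbb EY=M^{-1/2}AM^{-1/2}$ has norm at most $2+u\le3Lu$. Thus $\widehat B=Y-\Lambda M^{-1}$ is unbiased for $B$. By Lemma B.1, for any fixed $J$, both
$$\|\widehat B-B\|\quad\text{and}\quad|\operatorname{tr}J(\widehat B-B)|/\|J\|_2\tag{3}$$
are small outside an event of negligible probability.

Replace $\widehat B$ by zero if its norm exceeds $L^{-31}$. By Cauchy–Schwarz, the resulting bias is negligible in operator norm. The $L$ batches give independent copies $\widehat B_1,\dots,\widehat B_L$.

**A local trace formula.** The spectral shift function $\xi(x)=\#\{x_j>x\}-\#\{y_j>x\}$ on $(0,\infty)$ satisfies $\int|\xi|\le3m$, and our target is $\int g'\xi$. Put $D(z)=M(z-\Lambda)^{-1}$. For $z\in I+ih$ we have $\|D(z)\|\le3L^{30}$, and
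$$G(z):=\int\frac{\xi(x)\,dx}{x-z}=\sum_j\log\frac{z-x_j}{z-y_j}=-\sum_{k\ge1}\frac{\operatorname{tr}(D(z)B)^k}{k}.$$
Indeed, both of the last two expressions are logarithms of $\det(1-D(z)B)$. Their branches agree by continuity along the segment from $\Lambda$ to $A$.

Let $P$ be the spectral projection of $\Lambda$ onto the $N^+$ eigenvalues near $I$. Define $G_0$ by the same series with $D_0=D(1-P)$ in place of $D$. The bound $\|D_0(z)\|\le3L^{30}$ holds whenever $\operatorname{Re}z\in I$. Hence $G_0$ is analytic and polynomially bounded there, and it is real on $I$.

Use the almost analytic (Helffer–Sjöstrand) extension $f(x,y)=\sum_{k=0}^Lg^{(k+1)}(x)(iy)^k/k!$. Integration by parts gives
$$\frac d{dy}\int f(x,y)(G-G_0)(x+iy)\,dx=-\frac{i(iy)^L}{L!}\int g^{(L+2)}(x)(G-G_0)(x+iy)\,dx.$$
As $y\downarrow0$, the imaginary part of the integral on the left tends to $\pi\int g'\xi$. Since $|G(x+iy)|\le3m/y$, the right side integrates over $(0,h)$ to at most a polynomial divided by $L!$. Therefore, up to a negligible error,
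$$\int g'\xi=-\frac1\pi\operatorname{Im}\int f(x,h)\sum_{k=1}^L\frac{\operatorname{tr}[(DB)^k-(D_0B)^k]}{k}\,dx,\tag{4}$$
with $D$ and $D_0$ evaluated at $x+ih$. We truncated the series using $\|D\|\|B\|\le1/2$.

**Estimation.** In each product in (4), replace the $i$th occurrence of $B$ by $\widehat B_i$. The $k$th difference of products is a sum of $k$ products, each containing the factor $DP$ of rank $N^+$. Also $\int|f(x,h)|\,dx\le eL^{30}$. So the estimate is polynomially bounded, and by multilinearity its bias is negligible.

To bound the error, replace $B$ by $\widehat B_i$ one index at a time. The $i$th change is $\operatorname{Im}\operatorname{tr}J_i(\widehat B_i-B)$, where $J_i$ depends only on earlier copies. The rank bound and $\|D\|\|\widehat B_i\|\le1/2$ give $\|J_i\|_2=O(L^{60}\sqrt{N^+})$. Applying (3) conditionally and summing over $i$ completes the proof. ∎

### A.4 Products of nearby Poisson laws

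Finite signed measures on finite multisets of nonnegative integers form a commutative Banach algebra. The product is independent union, and the norm is total variation. We view $\varphi_x=\mathrm{Poi}(x)$ as a law on singletons, and we delete zero counts only at the end.

Let $\mu$ be a signed measure on $I_b$ with polynomial integer mass $N\ge1$ and total variation at most $2N$. For a measure $\rho$ of mass one on the nonnegative integers, define formally
$$\exp\int\log\big(1+\tau(\varphi_x-\rho)\big)\,d\mu(x)=\sum_{r\ge0}e_r(\mu,\rho)\tau^r,\qquad Q(\mu,\rho)=\sum_{r\le L\wedge N}\rho^{N-r}e_r(\mu,\rho).\tag{5}$$
Write $\bar\varphi_\mu=N^{-1}\int\varphi_x\,d\mu$ and $Q(\mu)=Q(\mu,\bar\varphi_\mu)$, with $Q(0)=1$. This is our substitute for $\prod_j\varphi_{x_j}$ when multiplicities are fractional.

When working in $I_b$, we condition every $\varphi_x$ on the set $\{k:|k-t_b|\le L^2(u_b+1)\}$. This changes $\varphi_x$ by $O(e^{-cL^2})$. For $k$ in this set and complex $x$ with $|x-t_b|\le L^{-4}u_b$,
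$$e^{t_b-x}(x/t_b)^k=1+O(1/L).$$
Put $q(x)=(x-t_b)/(5L^{-5}u_b)$, so that $|q|\le1$ on $I_b$. Cauchy's estimate gives, for the conditioned laws,
$$\varphi_x=\sum_{l\ge0}q(x)^l\varphi^{(l)},\qquad|\varphi^{(l)}|\le2(5/L)^l\varphi_{t_b},\tag{6}$$
where $\varphi^{(l)}$ has mass zero for $l\ge1$. In particular, $\bar\varphi_\mu$ is now a probability measure. The conditioning changes $Q(\mu)$ by at most $(2N)^{O(L)}e^{-cL^2}$, which is negligible.

A *reference* is a probability measure $\rho$ on this set of counts with $\rho/\varphi_{t_b}=1+O(1/L)$. Give a mass-zero measure $\psi$ the norm $|\psi|_\rho=\max|\psi/\rho|$. For a sum $e$ of products of $r$ such measures, let $|e|_\rho$ be the infimum of $\sum\prod_i|\psi_i|_\rho$ over its representations. This norm is submultiplicative.

Call a series $1+\sum_{r\ge1}e_r\tau^r$ of such elements *tame* if, for a universal $c>0$,
$$1+\sum_{r\ge1}|e_r|_\rho\tau^r\le\exp O\Big(\frac{\sqrt N\tau}{L}+\frac{N\tau^2}{L^2}\Big)\quad\text{for }0\le\tau\le cL.$$
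Since $|\varphi_x-\rho|_\rho=O(1/L)$, the series in (5) is tame whenever
$$\Big|\int(\varphi_x-\rho)\,d\mu\Big|_\rho=O(\sqrt N/L).\tag{7}$$

**Lemma A.3.** *For a tame series, $\sum_{L<r\le N}\rho^{N-r}e_r$ is negligible. The measure $\sum_{r\le L\wedge N}\rho^{N-r}e_r$ has mass one and negligible negative part, and it lies within $O(1/L)$ of $\rho^N$.*

*Proof.* Let $e=\psi_1\cdots\psi_r$ with $|\psi_i|_\rho\le1$. The density of $\rho^{N-r}e$ with respect to $\rho^N$ is $\binom Nr^{-1}\sum_{|S|=r}H(k_S)$. Here $|H|\le1$, and $H$ has mean zero in each argument.

Write $H(k_S)$ as the conditional mean of its $r$-fold difference against independent copies $k_i'$. That difference is bounded by $2^r$ and changes sign when $k_i$ and $k_i'$ are swapped, for $i\in S$. Jensen's inequality and Bonami's inequality for Rademacher polynomials bound the $p$-norm of the density by $(2\sqrt p)^r\binom Nr^{-1/2}$, for $p\ge2$.

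Tameness at $\tau=cL\sqrt{r/N}$ gives $|e_r|_\rho\le O(1/L)^r(N/r)^{r/2}$. Since $\binom Nr\ge(N/r)^r$, the density of $\rho^{N-r}e_r$ has $p$-norm at most $O(\sqrt p/L)^r$.

Taking $p=2$ proves both approximation claims. For the negative part, take $p=L$ and use $(1+Y)_-\le|Y|^L$. ∎

**Lemma A.4.** *Let $\mu$ be a sum of at most three measures $\mu^{(i)}$ of the kind above. Suppose each is either a sum of unit atoms, with $F_i$ the corresponding product of Poisson laws, or has mass at least $L$, with $F_i=Q(\mu^{(i)})$. If a reference $\rho$ satisfies (7), then $\prod_iF_i-Q(\mu,\rho)$ is negligible.*

*Proof.* Let $N_i$ be the mass of $\mu^{(i)}$, and put $\bar\varphi_i=\bar\varphi_{\mu^{(i)}}$ and $\psi_i=\bar\varphi_i-\rho$. Define
$$E_i(\tau)=(1+\tau\psi_i)^{N_i}\sum_re_r(\mu^{(i)},\bar\varphi_i)\Big(\frac{\tau}{1+\tau\psi_i}\Big)^r,$$
where the sum is over $r\le N_i$ in the first case and $r\le L$ in the second. This is a polynomial of degree at most $N_i$. If $\prod_iE_i=\sum_re_r'\tau^r$, then $\prod_iF_i=\sum_{r\le N}\rho^{N-r}e_r'$.

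Summing over all $r$ would turn $E_i$ into $\exp\int\log(1+\tau(\varphi_x-\rho))\,d\mu^{(i)}$. In the first case, the added terms vanish. Hence $e_r'=e_r(\mu,\rho)$ for $r\le L$.

It remains, by Lemma A.3, to show that $\prod_iE_i$ is tame. Since $e_1(\mu^{(i)},\bar\varphi_i)=0$, the sum in $E_i$ is majorized by $\exp O(N_i\tau^2/L^2)$. The logarithm of $\prod_i(1+\tau\psi_i)^{N_i}$ has linear coefficient $\int(\varphi_x-\rho)\,d\mu$, which (7) controls. Its other terms are majorized by $O(N\tau^2/L^2)$. ∎

### A.5 Simulating the windows

**Lemma A.5.** *From $L(L+1)$ batches one can generate independent multisets, one for each $0\le b<b_*$, whose laws differ negligibly from*
$$R_b=Q(\sigma_b^+)\,Q(\sigma_{b+1}^-)\prod_{j\in J_b}\varphi_{x_j}.$$

*Proof.* Write $\mu=\mu_b$ and $N=N_b$. If $N=0$, return the empty multiset. Otherwise let $\alpha_l=\int q^l\,d\mu$, so that $\alpha_0=N$ and $|\alpha_l|\le2N$.

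For $p=q^l$ with $l\le L$, the function $g$ in (2) satisfies the derivative bounds of Lemma A.2. Only indices in $S_b\cup J_b\cup S_{b+1}$ contribute to $N^+$, so $N^+\le5N$ by (1). We thus obtain $L+1$ i.i.d. vectors $\hat\alpha^{(0)},\dots,\hat\alpha^{(L)}$ estimating $(\alpha_l)_{l\le L}$, with zeroth coordinate exactly $N$. Their bias is negligible, and each coordinate error is at most $\sqrt N$ outside an event of negligible probability.

Condition on an accurate $\hat\alpha^{(0)}$, and set
$$\rho=N^{-1}\sum_{l\le L}\hat\alpha_l^{(0)}\varphi^{(l)}.$$
By (6), this is a reference satisfying (7). Clip the coordinates of the other vectors to within $2\sqrt N$ of $\hat\alpha^{(0)}$. Their bias stays negligible.

Let $[q^l]$ denote the coefficient of $q^l$ in the expansion given by (6). For $1\le i\le L$, define
$$P_k^{(i)}=\sum_{l\le L}\hat\alpha_l^{(i)}\,[q^l](\varphi_x-\rho)^k,\qquad\ell_i(\tau)=\sum_{k\ge1}\frac{(-1)^{k-1}}kP_k^{(i)}\tau^k,$$
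$$\sum_r\hat e_r\tau^r=\sum_{j=0}^L\frac{\ell_1(\tau)\cdots\ell_j(\tau)}{j!}.$$
By (6) and the clipping, $|P_1^{(i)}|_\rho=O(\sqrt N/L)$ and $|P_k^{(i)}|_\rho\le5N\,O(1/L)^k$. So this series is tame for every realization. By Lemma A.3, the observable measure
$$\widehat Q=\sum_{r\le L\wedge N}\rho^{N-r}\hat e_r$$
differs negligibly from its normalized positive part. The window returns a sample from that probability measure.

Next we compute $\mathbb E\widehat Q$. The terms $l>L$ contribute at most $2N2^{-L}O(1/L)^k$ to $\int(\varphi_x-\rho)^k\,d\mu$. Hence $\mathbb EP_k^{(i)}$ differs from this integral by a negligible multiple of $O(1/L)^k$.

By independence, $\sum_r\mathbb E\hat e_r\tau^r$ agrees with $\exp\mathbb E\ell_1(\tau)$ through order $L$. The difference between that exponential and the series (5) is majorized by a negligible multiple of a tame majorant. The estimate in the proof of Lemma A.3 then shows that $\mathbb E\widehat Q-Q(\mu,\rho)$ is negligible. By Lemma A.4, so is $Q(\mu,\rho)-R_b$.

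Finally, average over $\hat\alpha^{(0)}$. Independence across windows comes from Lemma A.2. ∎

### A.6 The smallest eigenvalues

Give the vectors of a batch independent uniform times in $[0,1]$. Let
$$U(s)=\prod_v\big(1-s\,vv^*/K\big),$$
with the factors in order of time. Then $\mathbb EU(s)=e^{-sA}$. The expected $r$-fold difference of $U(s)$, at added vectors $v_1,\dots,v_r$ in time order, is
$$(-s/K)^r\,e^{-s\tau_0A}v_1v_1^*e^{-s\tau_1A}\cdots v_rv_r^*e^{-s\tau_rA},\tag{8}$$
where $\tau_0,\dots,\tau_r$ are the time gaps. We call the exponential factors in (8) *slots*.

Fix an eigenbasis of $A$, and let $P$ now be the projection onto the indices $J_{-1}\cup S_0$, including the kernel of $A$.

**Lemma A.6.** *For $1\le k\le L$, there is an estimate of $\sum_j(1-\chi_0(x_j))x_j^ke^{-x_j}$ from $2k$ batches. Its bias is negligible, and its variance is at most a small multiple of $1+\operatorname{tr}(A^kP)$.*

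*Proof.* By linearity, it suffices to replace $1-\chi_0$ by one of the functions $\omega_a$ from Appendix A.2. The last rise of $\chi_0$ occupies the middle third of an interval. Choose $a'$ near the center of the final third of that interval. Then $\omega_a\omega_{a'}^{k-1}$ differs from $\omega_a$ by at most $Le^{-L^3/2}$, and $A\succeq a'+\Delta$ on the range of $1-P$.

Cauchy's formula gives
$$\omega_a(x)=\frac1{2\pi i}\oint_{|z|=e^{-1/T}}\frac{e^{-T(1-z)x}}{z^{Ta}(1-z)}\,dz,\qquad xe^{-x/k}=\frac{-1}{2\pi i}\oint_{|s-1/k|=1/(2k)}\frac{e^{-sx}\,ds}{(s-1/k)^2}.$$
Both are mixtures of functions $e^{-sx}$ with $\operatorname{Re}s\ge1/(2L)$ and $|s|\le2T$, and with mixing measures of total variation $O(T)$.

Substitute $U(s)$ for $e^{-sx}$, using $2k$ independent batches. This gives unbiased estimates $W_1$ of $\omega_a(A)$, $W_2,\dots,W_k$ of $\omega_{a'}(A)$, and $H_1,\dots,H_k$ of $Ae^{-A/k}$. Each $H_i$ has finite rank. Our statistic is the real part of
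$$\operatorname{tr}(W_1H_1\cdots W_kH_k).$$
It is square integrable and has negligible bias.

Apply Theorem 3.3. There are at most $(2k)^r$ ways to distribute $r\ge1$ added vectors among the batches. Each contributes $K^{-r}$ times the squared $L^2$ norm, over the vectors and their ordered times, of a cyclic trace. In this trace, a factor receiving no vector is replaced by its mean. Every other factor is replaced by a mixture of the expressions (8), with the powers of $K$ removed. These mixtures, including the powers of $s$, cost $L^{O(r)}$.

Split each $W$-factor by inserting $1=P+(1-P)$ into its slots successively, stopping at the first $P$. We call that $P$ the *mark* of the factor. A factor receiving no vector counts as a single slot. One term of each factor has $1-P$ in all its slots and is unmarked.

The $r$ vectors divide the cyclic trace into $r$ *edges*, each a diagonal operator $F$. Every edge begins with a slot. A slot of length $\tau$ satisfies
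$$\|A|e^{-s\tau A}|^2\|\le w(\tau):=m\wedge(2L/\tau).$$
If a batch receives $j\ge1$ vectors, one of its gaps is at least $1/(j+1)$. Also $\int_0^1w\le L^2$. So the integral of $\prod_iw(\tau_i)$ over its ordered times is $L^{O(j)}$.

*Terms in which every $W$-factor is marked.* There are at most $2^r$ of these. An edge with $j\ge1$ marks contains at least $j-1$ complete factors $Ae^{-A/k}$, so $|F|\preceq A^{j-1}P$. Since $\|AP\|\le1$, this gives
$$\|F\|\,\|AF\|_{k/j}\le\operatorname{tr}(A^kP)^{j/k}.$$
An edge with no mark contains at most one complete factor $Ae^{-A/k}$. Hence $\|A|F|^2\|\le k^2w(\tau)$, where $\tau$ is the length of its first slot. There are $k$ marks in total, so Lemma B.2 bounds the squared norm of the term by $L^{O(r)}\operatorname{tr}(A^kP)$.

*Terms with an unmarked $W$-factor.* There are at most $2^{k+r}$ of these. Let $a$ now denote the threshold of one unmarked factor, and move its contour to $|z|=e^{-\Delta}$. All its slots act where $A\succeq a+\Delta$, so we can extract the scalar
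$$\exp\big(Ta\Delta-T(1-e^{-\Delta})(a+\Delta)\big)\le e^{-L^3/2}.$$
The slot bound $w(\tau)$ remains valid after this extraction. Apply Lemma B.2 with exponent $1$ on one edge and $\infty$ on the others. The squared norm is at most $L^{O(r)}mk^{2k}e^{-L^3}$.

Altogether, the variance is at most $\sum_{r\ge1}(L^{O(1)}/K)^r\,(1+\operatorname{tr}(A^kP))$. The exponent of $L$ does not depend on $\kappa_0$. ∎

**Lemma A.7.** *From $3L$ further batches one can generate a profile whose law is within $O(1/L)$ of $R_{-1}=Q(\sigma_0^-)\prod_{j\in J_{-1}}\varphi_{x_j}$, with zeros deleted.*

*Proof.* By Lemma A.3, we may replace $Q(\sigma_0^-)$ by i.i.d. counts with law $\bar\varphi_{\sigma_0^-}$, at a cost of $O(1/L)$. Counts above $L$ have negligible probability. Lemma B.3 applies with $\theta=O(L^{-2})$. So, up to $O(1/L)$, the multiplicities of the counts $k=1,\dots,L$ are independent Poisson variables with means
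$$f_k=\sum_j(1-\chi_0(x_j))\varphi_{x_j}(k)-\theta_0\varphi_{t_0}(k).$$

The mass of $\sigma_0^-$ is at least $|S_0|/5$. Together with (6), this gives
$$|S_0|\varphi_{t_0}(k)=O(f_k),\qquad\operatorname{tr}(A^kP)/k!=O(f_k).$$
Lemma A.6 therefore estimates the sum in $f_k$ with root mean square error a small multiple of $\sqrt{1+f_k}$. The same $2L$ batches serve every $k$.

If cut $0$ is sparse, then $\theta_0=0$. Otherwise Lemma A.2, with $g=\chi_0$, estimates $\theta_0$ within $\sqrt{|S_0|}$ outside an event of negligible probability. This contributes an error of $O(\sqrt{f_k\varphi_{t_0}(k)})=O(L^{-k}\sqrt{f_k})$.

Sample independent Poisson multiplicities whose means are the positive parts of these estimates. The distance between $\mathrm{Poi}(f)$ and $\mathrm{Poi}(f')$ is at most $|f-f'|(1\wedge f^{-1/2})$. Summing over $k\le L$ and taking expectations gives $O(1/L)$. ∎

### A.7 Proof of Theorem 4.1

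The simulator returns the union of the outputs of Lemmas A.5 and A.7, with zeros deleted. Given the pilot, these outputs are independent.

By Lemma A.3, each $Q(\sigma_b^\pm)$ has norm at most one plus a negligible amount. There are polynomially many such factors, so errors in their products add, up to a factor of two. The conditional output law is therefore within $O(1/L)$ of $\prod_{b=-1}^{b_*-1}R_b$.

At each dense cut, apply Lemma A.4 twice to $\mu=\sum_{j\in S_b}\delta_{x_j}$ with $\rho=\bar\varphi_\mu$: once as a single piece, and once as $\sigma_b^-+\sigma_b^+$. It follows that
$$Q(\sigma_b^-)Q(\sigma_b^+)-\prod_{j\in S_b}\varphi_{x_j}$$
is negligible. Hence, with zeros deleted, $\prod_bR_b$ differs negligibly from $\prod_j\varphi_{x_j}=\Pi_m(\lambda)$.

Averaging over the pilot gives a total error of $O(1/L)$, which is at most $\varepsilon$ when $L_0$ is large. The number of observations is $4mL^{\kappa_0+2}$. Since $\log m/\varepsilon\ge2$, this is at most $m(\log m/\varepsilon)^\kappa$ for a universal $\kappa$. ∎

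### A.8 Proof of Theorem 4.2

Use a single batch, now with $K$ a large constant multiple of $\varepsilon^{-2}$. It needs at most $2Km$ observations, except with probability $1/(Km)$.

By Lemma B.3, $\Pi_m(\lambda)$ is within $O(\|A\|)$ of the law with independent Poisson multiplicities of means
$$f_k=\sum_j\varphi_{x_j}(k)\ge\frac{\operatorname{tr}A^k}{e\,k!},\qquad k\ge1.$$
The coefficient $\hat f_k=[z^k]\operatorname{tr}(U(1-z)-1)$ is unbiased for $f_k$.

Take the trace of (8) with $s=1-z$, merging the first and last slots, and extract the coefficient of $z^k$. Choosing $z^j$ from $(z-1)^r$ leaves a sum of cyclic traces. Their edges are bounded by $A^{d_i}$ with $\sum_id_i=k-j$, and their weights add up to $1/(k-j)!$.

By Lemma B.2 with $p_i=(r+k-j)/(d_i+1)$, each trace has squared norm at most $\operatorname{tr}A^{r+k-j}\le\operatorname{tr}A^k$. Theorem 3.3 then yields
$$\sum_k\frac{\operatorname{Var}\hat f_k}{f_k}\le e\sum_{r\ge1}K^{-r}\sum_k\frac{k!}{r!}\Big(\sum_{j\le r\wedge k}\binom rj\frac1{(k-j)!}\Big)^2\le e^3\sum_{r\ge1}\Big(\frac6K\Big)^r.$$
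The last step uses Cauchy–Schwarz and $k!/(r!\,(k-j)!)\le2^k$.

Return independent Poisson multiplicities with means $(\operatorname{Re}\hat f_k)_+$. By the Hellinger bound, their distance from the Poisson law above is at most $(\sum_k|\hat f_k-f_k|^2/f_k)^{1/2}$. The total error is $O(\|A\|+K^{-1/2})$, which is at most $\varepsilon$ for suitable constants. ∎

## B Auxiliary results

**Lemma B.1.** *Let $Y$ be the sum of a finite-intensity Poisson process of positive rank-one operators, each of norm at most $\beta$. Suppose $\|\mathbb EY\|\le\zeta$, $\beta L\le\zeta$, and $\operatorname{tr}\mathbb EY/\zeta$ is polynomial. For any fixed Hilbert–Schmidt $J$, outside an event of negligible probability,*
$$\|Y-\mathbb EY\|\le2\sqrt{\beta\zeta L},\qquad|\operatorname{tr}J(Y-\mathbb EY)|\le4\sqrt{\beta\zeta L}\,\|J\|_2.$$

*Proof.* The variable $Y$ is a total variation limit of sums of i.i.d. terms, each either zero or a single jump, with the same total mean. These sums have variance operator at most $\beta\,\mathbb EY$. Theorem 3.2 with $\sigma^2=\beta\zeta$ gives the first bound.

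A jump $V$ satisfies $|\operatorname{tr}JV|\le\beta\|J\|_2$ and $|\operatorname{tr}JV|^2\le\beta\operatorname{tr}(J^*JV)$. So $\operatorname{tr}JY$ has variance at most $\beta\zeta\|J\|_2^2$. Apply the scalar Bernstein inequality to its real and imaginary parts. ∎

**Lemma B.2.** *Let $F_1,\dots,F_r$ be bounded and diagonal in an eigenbasis of $A=\int vv^*\,d\nu$, and let $\sum_i1/p_i=1$. Put $c_i=\|F_i\|\|AF_i\|_{p_i}$ if $p_i<\infty$, and $c_i=\|A|F_i|^2\|$ if $p_i=\infty$. Then*
$$\int\big|\operatorname{tr}(v_1v_1^*F_1\cdots v_rv_r^*F_r)\big|^2\,d\nu^r\le\prod_ic_i.$$

*Proof.* For $r=1$, use $|\langle v,Fv\rangle|^2\le\langle v,|F|^2v\rangle$. For $r\ge2$, the integral equals $\operatorname{tr}(\Gamma_{F_1}\cdots\Gamma_{F_r})$, where $\Gamma_F$ acts on $L^2(\nu)$ with kernel $|\langle v,Fv'\rangle|^2$. The Schur test gives $\|\Gamma_F\|\le\|A|F|^2\|$.

The operator with kernel $\langle v,Fv'\rangle$ has the same nonzero singular values as $AF$. We obtain $\Gamma_F$ by multiplying this kernel entrywise by $\overline{\langle v,Fv'\rangle}$. The multiplier is an inner product of vectors of norms at most $1$ and $\|F\|$, so it has norm at most $\|F\|$ on every Schatten class. Thus $\|\Gamma_F\|_p\le\|F\|\|AF\|_p$, and Hölder's inequality completes the proof. ∎

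**Lemma B.3.** *Let independent counts satisfy $\mathbb P(Z_j=k)=p_{jk}$, with $\sum_j\sum_{k\ge1}p_{jk}<\infty$. Put $f_k=\sum_jp_{jk}$ and $\theta=\sum_{k\ge1}\sup_jp_{jk}$. Then the law of $(\#\{j:Z_j=k\})_{k\ge1}$ is within $O(\theta)$ of $\bigotimes_k\mathrm{Poi}(f_k)$.*

*Proof.* We may assume that $\theta$ is below a small constant and, by truncation, that both index sets are finite. Put $g_j=\sum_kp_{jk}(z_k-1)$. The generating function of the multiplicities is the Poisson one multiplied by $\prod_j(1+g_j)e^{-g_j}$.

For a linear form $g=\sum_kc_k(z_k-1)$, set $|g|^2=\sum_kc_k^2/f_k$. By orthogonality of the Charlier polynomials, multiplying the Poisson generating function by $r$ such forms gives a signed measure of total variation at most $\sqrt{r!}$ times the product of their norms.

Now $\sum_j|g_j|^2\le\theta$. The series of $(1+u)e^{-u}$, with its coefficients replaced by their absolute values, is at most $e^{u^2}$ for $u\ge0$. Hence the terms of degree $r$ contribute at most
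$$\sqrt{r!}\,\inf_{\tau>0}\tau^{-r}e^{\theta\tau^2}\le(2e\theta)^{r/2}.$$
There is no term of degree one, so the total is $O(\theta)$. ∎
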